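# Single-index random effects when the covariates are linear summaries of the response curve

Claude

*Autonomous unpublished manuscript*

**Summary.** In the functional smooth random-effects model, each principal component score of a response curve has a single-index regression on the covariates, with an unknown link. We ask which processes obey such a model whichever $p$ linear summaries of the curve serve as covariates, where $p\geqslant 2$ is less than the number of components. The summaries are assumed to have finite variances and joint densities that are positive exactly on connected open sets. If two scores have this property, the process is elliptical and all links are linear. For one score there is exactly one further possibility, provided that third moments exist and inverse regressions are locally Lipschitz: the remaining scores are jointly normal and independent of it. Non-linear links can then occur, and they are explicit. For a sub-Gaussian signal plus independent non-degenerate Gaussian noise that lies outside these two classes, the summaries which give a single-index regression form a nowhere dense set.

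*Keywords*: Characterization of distributions; Elliptical process; Functional data analysis; Principal components; Quasi-likelihood; Single-index model

## 1. Introduction

Samples of curves are often described by showing how their shape varies with a few features of the curves themselves, such as the area under the curve or a contrast between early and late values. Chiou *et al.* (2003) studied the egg laying curves of medflies in this way, with the total number of eggs as a predictor. In their model the conditional mean of each principal component score is an unknown function of one linear combination of the covariates.

When the covariates are computed from the response, the law of the curve determines all these regressions, and the model becomes a restriction on that law. Since the choice of features is largely a matter of convenience, it is natural to ask which processes satisfy the model however the features are chosen. Gaussian processes do, with linear links. How many more processes are admitted when the links are unknown?

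For linear links the answer is classical. Linearity of all regressions of linear forms on other linear forms characterizes elliptical laws (Vershik, 1964; Hardin, 1982; Eaton, 1986). With independence assumptions, linearity of far fewer regressions forces normality (Kagan *et al.*, 1973; Akyol *et al.*, 2012). Normality is also characterized by sufficiency of linear statistics (Kelker and Matthes, 1970; Berk, 1986). Hall and Li (1993) and Leeb (2013) established approximate linearity for most projections in high dimensions. In work on unknown links, ellipticity is usually a hypothesis on the covariates that helps to recover the index (Li and Duan, 1989). Single-index methods for functional responses, such as that of Jiang and Wang (2011), take the index structure as given. We know of no earlier characterization that restricts only the conditional mean and leaves both link and index unspecified.

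We give such a characterization for any fixed number $p\geqslant2$ of summaries that is less than the number of components. Under a support condition, the single-index property for just two scores forces ellipticity (theorem 2). For square integrable processes that satisfy this condition, the hypothesis of Vershik and Hardin is thus weakened from linear to arbitrary measurable links, and from all responses to two. One score does not suffice. Under an additional moment and smoothness condition we find all the exceptions (theorem 1).

Section 2 contains the definitions and Section 3 the results. Section 4 considers what they mean for egg laying curves, and Section 5 lists what remains open. The proofs are in Appendices A–C.

## 2. Random-effects model with summaries as covariates

Let $X$ be a random element of $L^2(T)$ with $E\|X\|^2<\infty$ and Karhunen–Loève expansion

$$X(t)=\mu(t)+\sum_{k=1}^K A_k\,\rho_k(t),\qquad \operatorname{var}(A_k)>0,\quad K\leqslant\infty .$$

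A *summary* is a random variable $\langle X-\mu,w\rangle$ with weight $w\in L^2(T)$. Summaries that agree almost surely are identified. The scores $A_k$ are summaries, and our results apply to any non-zero summary $Y$ as the response. Throughout, $p$ is a fixed integer with $2\leqslant p<K$.

We say that $Y$ has the *single-index property* if, for every vector $\mathbf Z$ of $p$ linearly independent summaries, there are $\beta\in\mathbb R^p$ and a Borel function $\alpha$ such that

$$E(Y\mid\mathbf Z)=\alpha(\beta^\top\mathbf Z).\tag{1}$$

Both $\alpha$ and $\beta$ may depend on $\mathbf Z$ in any way.

The process is *elliptical* if all summaries of unit variance have the same distribution. It is *Gaussian off* $Y$ if the summaries that are uncorrelated with $Y$ are jointly normal and independent of $Y$. This leaves the distribution of $Y$ arbitrary. It is a form of the non-Gaussian component model of Blanchard *et al.* (2006), with one such component.

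We use two conditions, the second only for results on a single response $Y$.

(a) The law of any $p+1$ linearly independent summaries is equivalent to Lebesgue measure on some connected open subset of $\mathbb R^{p+1}$.

(b) $E\|X\|^3<\infty$ and, for each summary $W$, the function $y\mapsto E(W\mid Y=y)$ has a locally Lipschitz version on the open interval $I$ that carries $Y$.

By Fubini's theorem, condition (a) passes to shorter vectors of summaries, so $I$ is well defined. Some condition of this kind is needed. If $X$ takes finitely many values, a suitable $\beta$ separates the values of $\mathbf Z$, and equation (1) always holds. The range of $p$ cannot be enlarged either, since equation (1) is automatic for $p=1$ and for $p=K$.

## 3. Characterization results

### 3.1. One score

**Theorem 1.** Under conditions (a) and (b), a non-zero summary $Y$ has the single-index property if and only if $X$ is elliptical or Gaussian off $Y$.

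Sufficiency needs neither condition, and the content of the theorem is necessity. In the elliptical case the link is linear. In the other case write $\mathbf Z=cY+\mathbf G$, where $\mathbf G\sim N(0,\Sigma)$ is independent of $Y$. Leave aside the trivial situations in which $c=0$ or $Y$ is a linear function of $\mathbf Z$. Then the index solves $\Sigma\beta=c$ and

$$\alpha(x)=\frac{E\{Y\exp(xY-\nu Y^2/2)\}}{E\{\exp(xY-\nu Y^2/2)\}},\qquad \nu=\beta^\top c>0.\tag{2}$$

This is the familiar posterior mean for a normal observation. It is analytic and strictly increasing, and it is affine only if $Y$ is normal. Moreover, $\operatorname{cov}(\mathbf Z)\beta$ is proportional to $\operatorname{cov}(\mathbf Z,Y)$. In both classes, therefore, the index is the least squares direction and the link is monotone, although neither fact was assumed.

### 3.2. Two scores and variance functions

The model of Chiou *et al.* (2003) imposes equation (1) on every score. Two scores already decide the matter, and condition (b) can then be dropped.

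**Theorem 2.** Under condition (a), the following statements are equivalent.

(i) Two distinct scores have the single-index property.

(ii) The process $X$ is elliptical.

(iii) $E(A_k\mid\mathbf Z)$ is linear in $\mathbf Z$ for every $k$ and every finite vector $\mathbf Z$ of summaries.

Their quasi-likelihood method also assumes that the conditional variance is a function of the conditional mean. We say that $Y$ has the *quasi-likelihood property* if it has the single-index property and, for each $\mathbf Z$ as in equation (1), $\operatorname{var}(Y\mid\mathbf Z)$ is a function of $E(Y\mid\mathbf Z)$.

**Corollary 1.** Under conditions (a) and (b), a non-zero summary $Y$ has the quasi-likelihood property if and only if $X$ is Gaussian off $Y$. Under condition (a), two distinct scores have it if and only if $X$ is Gaussian.

### 3.3. Typical summaries

Outside the two classes, theorem 1 provides at least one choice of summaries for which equation (1) fails. In the presence of Gaussian noise, failure is the rule.

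**Theorem 3.** Let $X=X_0+\varepsilon$ with independent terms, where $E\exp(\delta\|X_0\|^2)<\infty$ for some $\delta>0$. Let $\varepsilon$ be centred Gaussian, with $\operatorname{var}\langle\varepsilon,w\rangle>0$ whenever $\operatorname{var}\langle X,w\rangle>0$. Then conditions (a) and (b) hold for every non-zero summary $Y$. If $X$ is neither elliptical nor Gaussian off $Y$, the weights $(w_1,\dots,w_p)$ for which equation (1) holds form a nowhere dense subset of $L^2(T)^p$. If also $K<\infty$, equation (1) fails for $\mathbf Z=C(A_1,\dots,A_K)^\top$ for Lebesgue almost every $p\times K$ matrix $C$.

### 3.4. Outline of the argument

Summaries that almost determine $Y$ show that the remaining coordinates are spherical given $Y$, about a centre that may depend on $Y$. Either condition (b) or a second score forces this centre to vanish, and symmetry then identifies the index.

The main step concerns coordinates $U$ and $V$ that are uncorrelated with $Y$ and with each other. We show that the copula of $(U+sY,V)$ does not depend on $s$. Combined with rotational symmetry, this gives an alternative at each quantile level. Either $V$ is conditionally normal there, or the quantile functions of $U+sY$ and $U$ are locally affinely related. A final argument shows that one of the two alternatives holds at all levels.

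## 4. Application to egg laying curves

Chiou *et al.* (2003) noted that their first eigenfunction resembles the mean curve, so that $A_1$ acts roughly as an overall level of fertility. Consider an idealized population of two types of fly. Let $A_1$ be a mixture of two normal laws with different means and equal variances, and let the other scores be jointly normal and independent of $A_1$.

For any two summaries, such as early and late egg totals, $A_1$ then has an exact single-index regression. Apart from the trivial situations, its link is the non-linear function (2). By theorem 3, each of the other scores fails to have a single-index regression for typical weights. For non-singular $\Sigma$, the correct conditional mean is

$$E\{X(t)\mid\mathbf Z\}=\mu(t)+\Gamma(t)\mathbf Z+\{\rho_1(t)-\Gamma(t)c\}\,\alpha(\beta^\top\mathbf Z),\qquad \Gamma(t)=\operatorname{cov}\{X(t),\mathbf G\}\Sigma^{-1},$$

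as is seen by conditioning first on $(A_1,\mathbf G)$. One non-linear link is still enough, but it must be accompanied by a linear term, and the curve that it multiplies need not be an eigenfunction. If $A_2$ is an independent mixture of the same kind, theorem 3 applies to every score.

The published analysis used total eggs and lifetime. Lifetime is not a linear summary, so our theorems do not cover that pair. A single summary nevertheless has a similar effect. Suppose that $Z_1=\int_TX$ and that the conditional mean has two terms, as in the fitted model. Integration over $T$ gives

$$b_1\alpha_1(\beta_1^\top z)+b_2\alpha_2(\beta_2^\top z)=z_1-EZ_1,\qquad b_k=\int_T\rho_k .$$

This is a classical type of functional equation (Kagan *et al.*, 1973). For twice continuously differentiable links it yields $b_1\alpha_1''\beta_1\beta_1^\top+b_2\alpha_2''\beta_2\beta_2^\top=0$ on any open set where $\mathbf Z$ has a positive density. If the indices are not parallel and $b_1b_2\ne0$, both links have zero curvature there. For a total that includes eggs laid after the 50-day window, the equation is only an approximation.

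## 5. Discussion and concluding remarks

Under condition (a), unknown links do not enlarge the class of processes that satisfy the smooth random-effects model for all linear summaries. Under the conditions of theorem 1, a single score can keep a non-linear link, but only if the rest of the process is Gaussian and independent of it. Within this framework, two curved links or one non-monotone link show that the index structure depends on the particular summaries chosen.

These results concern exact validity and do not measure how well a misspecified model predicts. We do not know whether condition (b) can be removed from theorem 1. The corresponding classification for regressions with several indices is also left open.

## Appendix A: Auxiliary results

**Lemma 1.** Let $\xi\in\mathbb R^d$ have a density $f$, and let $\eta=\eta(\xi)\in L^r$, $1\leqslant r<\infty$. If $M_n\to M$ and $M$ has full row rank, then $E(\eta\mid M_n\xi)\to E(\eta\mid M\xi)$ in $L^r$.

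*Proof.* Conditional expectations are contractions, so it suffices to prove $L^1$-convergence for bounded $\eta$. Let $f_n,f_\infty$ be the densities of $M_n\xi,M\xi$. Let $g_n,g$ be the corresponding regression functions, chosen to be bounded by $\sup|\eta|$.

Append fixed rows that make $M$ invertible. Invertible linear changes of variable act continuously on $L^1(\mathbb R^d)$. Applying this to $f$ and $\eta f$, and integrating out the added coordinates, gives $f_n\to f_\infty$ and $g_nf_n\to gf_\infty$ in $L^1$. Hence $E|g_n(M_n\xi)-g(M_n\xi)|\to0$. For bounded continuous $\tilde g$,

$$\limsup_n E|g(M_n\xi)-g(M\xi)|\leqslant 2E|g(M\xi)-\tilde g(M\xi)|,$$

and the right-hand side can be made arbitrarily small. □

**Lemma 2.** Under condition (a), let $B_1,B_2$ be linearly independent summaries. If $g_1(B_1)=g_2(B_2)$ almost surely, this variable is constant.

*Proof.* By Fubini's theorem it is constant almost everywhere on each open rectangle in the connected open set that carries $(B_1,B_2)$. Connectedness makes the constants agree. □

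**Lemma 3.** Let $(Y,U,V)$ have a density $f$, with $E|Y|<\infty$. Let $B_s=U+sY$ have distribution function $F_s$ and density $f_s$, and let $F_Y$ be the distribution function of $Y$. Suppose that

$$E(Y\mid B_s,V)=E(Y\mid B_s),\qquad s\ne0.\tag{3}$$

Then the pairs $(F_s(B_s),V)$, $s\in\mathbb R$, and $(F_Y(Y),V)$ all have the same law.

*Proof.* We use a change of variables from the theory of random convex hulls (Rényi and Sulanke, 1963). Take $n\geqslant2$ independent copies of $(Y,U,V)$, and let $i(s)$ label the highest of the lines $s\mapsto U_i+sY_i$. For bounded Borel $g$, put

$$H(s)=E\,g(V_{i(s)})=nE\{g(V)F_s(B_s)^{n-1}\}.$$

Fix $s_0<s_1$. Almost surely the slopes are distinct, no three lines are concurrent, and there is no tie at $s_0$ or $s_1$. The label $i(s)$ changes when two lines cross above all the others, and it passes to the line of larger slope. If lines 1 and 2 cross at $(s^*,x^*)$, summing over these changes gives

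$$H(s_1)-H(s_0)=\binom n2E\big[\{g(V_1)-g(V_2)\}\operatorname{sgn}(Y_1-Y_2)\,\mathbf 1_{\{s_0<s^*<s_1\}}F_{s^*}(x^*)^{n-2}\big].$$

In this absolutely convergent integral substitute $u_j=x-sy_j$, $j=1,2$, with Jacobian $|y_1-y_2|$. For fixed $(s,x)$, the integral over the other variables is

$$\int\{g(v_1)-g(v_2)\}(y_1-y_2)\prod_{j=1}^2f(y_j,x-sy_j,v_j)\,dy_j\,dv_j=2f_s(x)^2\operatorname{cov}\{g(V),Y\mid B_s=x\}.$$

By equation (3), this vanishes for almost all $(s,x)$. Thus $H$ is constant for all $n$ and $g$. Polynomials are dense in $C[0,1]$, so the law of $(F_s(B_s),V)$ does not depend on $s$.

Finally, $B_s/s\to Y$ as $s\to\infty$, and the distribution functions converge uniformly because $F_Y$ is continuous. Hence $F_s(B_s)\to F_Y(Y)$ almost surely. □

## Appendix B: Proofs of theorems 1 and 2

### B.1. Sufficiency

Let $X$ be elliptical, and let $D$ be the residual from the linear regression of a summary on $\mathbf Z$. The summaries $a^\top\mathbf Z\pm bD$ have equal variances and hence equal laws. Therefore $(\mathbf Z,D)$ and $(\mathbf Z,-D)$ have the same law, and $E(D\mid\mathbf Z)=0$. This also proves that (ii) implies (iii) in theorem 2. Clearly (iii) implies (i).

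Now let $X$ be Gaussian off $Y$, with $\mathbf Z=cY+\mathbf G$. If $c=0$, then $\mathbf Z$ is independent of $Y$. If $c$ is outside the range of $\Sigma$, some $\beta$ satisfies $\Sigma\beta=0$ and $\beta^\top c=1$, so that $Y=\beta^\top\mathbf Z$.

Otherwise take $\Sigma\beta=c\neq0$. The vector

$$\mathbf Z-c\beta^\top\mathbf Z/\nu=\mathbf G-c\beta^\top\mathbf G/\nu$$

is uncorrelated with $\beta^\top\mathbf G$ and hence independent of $(Y,\beta^\top\mathbf Z)$. Given $Y$, the index $\beta^\top\mathbf Z$ is $N(\nu Y,\nu)$, so Bayes's formula gives equation (2). The derivative of $\alpha$ is the conditional variance of $Y$, which is positive. If $\alpha$ is affine, the law of $Y$ reweighted by $\exp(-\nu y^2/2)$ has a quadratic cumulant generating function. That law is then normal, and so is the law of $Y$.

### B.2. Conditional sphericity

For the rest of this appendix, assume condition (a), and let $Y$ have the single-index property and unit variance. Let $\mathbf W$ be a basis of any $p$-dimensional space of summaries uncorrelated with $Y$. Put

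$$m(Y)=E(\mathbf W\mid Y),\qquad \mathbf S=\mathbf W-m(Y).$$

By lemma 2, $\operatorname{cov}(\mathbf S)$ is non-singular. We choose the basis so that it is the identity.

Fix a unit vector $u$. Let $\mathbf V$ contain the coordinates of $\mathbf W$ along an orthonormal basis of $u^\perp$, and set $\mathbf Z_n=(Y+u^\top\mathbf W/n,\mathbf V)$. There are unit vectors $(a_n,\gamma_n)$ such that

$$E(Y\mid\mathbf Z_n)=E(Y\mid J_n),\qquad J_n=a_n(Y+u^\top\mathbf W/n)+\gamma_n^\top\mathbf V .$$

Pass to a subsequence along which $(a_n,\gamma_n)\to(a,\gamma)$. Lemma 1 gives $Y=E(Y\mid aY+\gamma^\top\mathbf V)$, so $\gamma=0$ by lemma 2. After division by $a_n$, we may write

$$J_n=Y+\epsilon_nu_n^\top\mathbf W,\qquad 0<\epsilon_n\to0,\quad |u_n|=1,\quad u_n^\top u>0 .$$

Since $u_n^\top\mathbf W=(J_n-Y)/\epsilon_n$,

$$E(u_n^\top\mathbf W\mid\mathbf Z_n)=E(u_n^\top\mathbf W\mid J_n).\tag{4}$$

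Along a further subsequence $u_n\to u_\infty$, and lemma 1 gives $E(u_\infty^\top\mathbf S\mid Y,\mathbf V)=0$. For $v\perp u$, the variable $v^\top\mathbf S$ is a function of $(Y,\mathbf V)$. Multiplying by it and taking expectations shows that $u_\infty^\top v=0$. Hence $u_\infty=u$.

We now use the characteristic function argument of Eaton (1986). The function $w\mapsto E\exp(itY+iw^\top\mathbf S)$ has zero derivative in the direction $u$ at every $w\perp u$. As $u$ is arbitrary and $p\geqslant2$, the function is constant on spheres. Consequently

$$(Y,O\mathbf S)\ \text{has the law of}\ (Y,\mathbf S)\quad\text{for every orthogonal matrix }O.\tag{5}$$

The next two subsections prove, under the hypotheses of theorems 1 and 2 respectively, that

$$E(W\mid Y)=0\quad\text{for every summary }W\text{ uncorrelated with }Y.\tag{6}$$

### B.3. The centre under condition (b)

Fix a unit vector $v$, choose a unit vector $u\perp v$, and keep the sequences from Section B.2. Choose unit vectors $v_n\perp u_n$ with $v_n\to v$. Put $U_n=u_n^\top\mathbf W$ and $D_n=U_n-E(U_n\mid J_n)$. By equation (4), $E(D_n\mid\mathbf Z_n)=0$.

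The span of $\mathbf Z_n$ is a hyperplane in the span of $(Y,\mathbf W)$ and does not contain $Y$. It therefore contains $v_n^\top\mathbf W-c_nY$ for some number $c_n$. For continuous $h$ with compact support in $I$,

$$E\{D_nh(J_n)(v_n^\top\mathbf W-c_nY)\}=0 .$$

The factor $D_nh(J_n)$ is a function of $(Y,u_n^\top\mathbf S)$. By property (5), we may replace $v_n^\top\mathbf W$ by $v_n^\top m(Y)$. Also, $E[D_nh(J_n)\{v_n^\top m(J_n)-c_nJ_n\}]=0$. Subtracting these identities gives

$$E\left\{D_nh(J_n)\,v_n^\top\frac{m(J_n)-m(Y)}{\epsilon_n}\right\}=c_nE\{D_nh(J_n)U_n\}.\tag{7}$$

Lemma 1 shows that $D_n\to u^\top\mathbf S$ in $L^3$. Since $m$ is differentiable almost everywhere,

$$h(J_n)\{m(J_n)-m(Y)\}/\epsilon_n\to h(Y)\,m'(Y)\,u^\top\mathbf W\quad\text{almost surely}.$$

To dominate this sequence, take $\delta>0$ such that the closed $\delta$-neighbourhood of the support of $h$ lies in $I$. If $\epsilon_n|U_n|\leqslant\delta$, the Lipschitz condition bounds the $n$th term by $C|\mathbf W|$. Otherwise $1/\epsilon_n\leqslant|\mathbf W|/\delta$, which gives the bound $C\{1+|m(Y)|\}|\mathbf W|$. Both bounds are in $L^{3/2}$, so the convergence holds in $L^{3/2}$.

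Put $\omega(Y)=E\{(u^\top\mathbf S)^2\mid Y\}$, which is positive almost surely because $(Y,\mathbf W)$ has a density. The two expectations in equation (7) converge to $E\{\omega(Y)h(Y)v^\top m'(Y)\}$ and $E\{\omega(Y)h(Y)\}$. One non-zero choice $h\geqslant0$ shows that $c_n$ has a finite limit $c$. Varying $h$ then gives $v^\top m'=c$ almost everywhere on $I$.

As $v$ was arbitrary, $m$ is affine. Since $\mathbf W$ is centred and uncorrelated with $Y$, we obtain $m=0$. This proves equation (6).

### B.4. The centre for two scores

Let distinct scores $Y_1,Y_2$ have the single-index property, and let $W\ne0$ be a summary uncorrelated with both. Such a $W$ exists because $K\geqslant3$. Apply property (5) to $Y_1$, in a space containing $Y_2$ and $W$, and then with the roles of the scores exchanged. Regressions within a spherical law are linear, so

$$E(W\mid Y_1,Y_2)=g_1(Y_1)+c_1Y_2=g_2(Y_2)+c_2Y_1$$

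for some functions $g_j$ and constants $c_j$. By lemma 2, $g_1(Y_1)-c_2Y_1$ is constant. The regression is therefore affine, and hence zero. Thus $E(W\mid Y_j)=0$, and it remains to treat $m_1(Y_1)=E(Y_2\mid Y_1)$ and $m_2(Y_2)=E(Y_1\mid Y_2)$.

The summary $W$ is uncorrelated with $Y_2-m_1(Y_1)$ and with $Y_1-m_2(Y_2)$. By property (5), the density of $(Y_1,Y_2,W)$ has, almost everywhere, the two forms

$$f(y_1,y_2,w)=G_1[y_1,w^2+a_1\{y_2-m_1(y_1)\}^2]=G_2[y_2,w^2+a_2\{y_1-m_2(y_2)\}^2],$$

with constants $a_1,a_2>0$. Define

$$\Lambda_j(y,\delta)=\sup\Big\{t\geqslant0:\int_t^\infty G_j(y,x)\,dx>\delta\Big\}.$$

Let $\Omega$ be the connected open set that carries $(Y_1,Y_2)$. For almost every $(y_1,y_2)\in\Omega$, the function $\Psi(t)=\int_{w^2>t}|w|f(y_1,y_2,w)\,dw$ satisfies $0<\Psi(0)<\infty$ and decreases to zero. For $0<\delta<\Psi(0)$, computing $\sup\{t\geqslant0:\Psi(t)>\delta\}$ from the two forms of $f$ gives

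$$\Lambda_1(y_1,\delta)-a_1\{y_2-m_1(y_1)\}^2=\Lambda_2(y_2,\delta)-a_2\{y_1-m_2(y_2)\}^2 .$$

Take an open rectangle $I_1\times I_2\subset\Omega$. For almost all $y_1,\tilde y_1\in I_1$ and $y_2,\tilde y_2\in I_2$, a single small $\delta$ works at all four corners. The alternating sum over the corners is

$$a_1(y_2-\tilde y_2)\{m_1(y_1)-m_1(\tilde y_1)\}=a_2(y_1-\tilde y_1)\{m_2(y_2)-m_2(\tilde y_2)\}.$$

Fixing typical $\tilde y_1$ and $y_2\ne\tilde y_2$ shows that $m_1$ agrees almost everywhere on $I_1$ with an affine function. Such intervals cover the interval that carries $Y_1$, so $m_1$ is affine. It vanishes because the scores are centred and uncorrelated. The same holds for $m_2$, which proves equation (6) for both scores.

### B.5. Identification of the index

From now on we use only condition (a), the single-index property and equation (6). Thus $\mathbf W=\mathbf S$.

Put $U=W_1$, $\mathbf V=(W_2,\dots,W_p)$ and $B_s=U+sY$, with $s\ne0$. Equation (1) and the reflection $\mathbf V\mapsto-\mathbf V$ give

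$$E(Y\mid B_s,\mathbf V)=\alpha(aB_s+\gamma^\top\mathbf V)=\alpha(aB_s-\gamma^\top\mathbf V).$$

Suppose that $\gamma\ne0$. If $a=0$, this regression is a function of $\mathbf V$. If $a\ne0$, it is constant by lemma 2. In either case it equals $E(Y\mid\mathbf V)$. Since $E(U\mid\mathbf V)=0$,

$$s=E(YB_s)=E\{E(Y\mid\mathbf V)B_s\}=sE\{E(Y\mid\mathbf V)^2\}.$$

As $EY^2=1$, this makes $Y$ a function of $\mathbf V$, contrary to the existence of a joint density.

Hence $\gamma=0$, and equation (3) holds with $V=W_2$. By lemma 3, the conditional law of $V$ given $R_s=F_s(B_s)$ does not depend on $s$.

### B.6. An alternative at each quantile level

Let $q_s$ and $q_Y$ be the quantile functions of $B_s$ and $Y$, and put $d_s=f_s\circ q_s$. Condition (a) makes these quantile functions continuous and strictly increasing. It also gives

$$q_s(\tau_2)-q_s(\tau_1)=\int_{\tau_1}^{\tau_2}\frac{d\tau}{d_s(\tau)},\qquad0<\tau_1<\tau_2<1.\tag{8}$$

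By equation (3), $E(U\mid B_s,V)=e_s(R_s)$ for an integrable function $e_s$. For $s=0$ this holds with $e_0=q_0$. For a function $g$ with a bounded continuous derivative, define

$$M_g(\tau)=E\{Vg(V)\mid R_s=\tau\},\quad N_g(\tau)=E\{g'(V)\mid R_s=\tau\},\quad M(\tau)=E(V^2\mid R_s=\tau).$$

None of these functions depends on $s$, and $0<M<\infty$ almost everywhere.

For smooth compactly supported $h$, the expectation of $h(U+sY)g(V)$ is unchanged by rotations of $(U,V)$. Differentiation with respect to the angle gives

$$E\{h'(B_s)Vg(V)\}=E\{h(B_s)Ug'(V)\}.$$

Thus the integrable function $f_s\,(M_g\circ F_s)$ has the integrable weak derivative $-f_s\,\{(e_sN_g)\circ F_s\}$. Integrating from the right, we find that

$$d_s(\tau)M_g(\tau)=\int_\tau^1e_sN_g\quad\text{for almost every }\tau .\tag{9}$$

Put $L_s(\tau)=\int_\tau^1e_s$. The choice $g(v)=v$ gives $d_sM=L_s$. Also $L_0>0$ on $(0,1)$, since $q_0$ is strictly increasing and has integral zero.

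By equation (9) with $s=0$, the ratio $M_g/M$ has the locally absolutely continuous version $Q_g(\tau)=L_0(\tau)^{-1}\int_\tau^1e_0N_g$. For general $s$, equation (9) now reads $L_sQ_g=\int_\tau^1e_sN_g$. Differentiating it gives $L_sQ_g'=L_s'(N_g-Q_g)$. We eliminate $Q_g'$ by using the same equation at $s=0$, and obtain

$$(L_s/L_0)'\,(MN_g-M_g)=0\quad\text{almost everywhere}.\tag{10}$$

Apply this to $g(v)=e^{itv}$ for all rational $t$. At almost every $\tau$ where $(L_s/L_0)'\ne0$, the conditional characteristic function $\phi$ of $V$ satisfies $\phi'(t)=-M(\tau)t\phi(t)$. By continuity, this holds for all real $t$. At these levels $V$ is therefore conditionally centred normal, as in Stein's (1972) characterization.

Write the density of $(U,V)$ as $\theta(u^2+v^2)$, and let

$$\kappa(u,v)=\theta(u^2+v^2)/f_0(u)$$

be the conditional density of $V$ given $U=u$. Let $r\in[0,\infty]$ be the infimum of the numbers $a\geqslant0$ such that $\theta(t)=C\exp\{-t/(2\sigma^2)\}$ almost everywhere on $(a^2,\infty)$, for some $C,\sigma>0$. The infimum of the empty set is $\infty$. When $r<\infty$, the constants $C$ and $\sigma$ do not depend on $a$.

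If $r=0$, then $U$ and $V$ are independent and normal. By lemma 3, $V$ is then normal and independent of $Y$.

Suppose instead that $r>0$. For $|u|<r$, the density $\kappa(u,\cdot)$ is not centred normal. By equation (10), $L_s/L_0$ is constant on the non-empty open interval $\mathcal J=\{\tau:|q_0(\tau)|<r\}$. This ratio equals $d_s/d_0$ almost everywhere, so equation (8) shows that $q_s$ is an affine function of $q_0$ on $\mathcal J$. Since $q_s/s\to q_Y$ pointwise as $s\to\infty$, there are $a\in\mathbb R$ and $b>0$ with

$$q_Y=a+bq_0\quad\text{on }\mathcal J.\tag{11}$$

Put $Y^*=q_0\{F_Y(Y)\}$ and $\tilde Y=a+bY^*$. Lemma 3 shows that $(Y^*,V)$ has the law of $(U,V)$. By property (5), $t_0Y^*+t_1U+t_2V$ has the law of $t_0Y^*+(t_1^2+t_2^2)^{1/2}V$, and hence that of $(t_0^2+t_1^2+t_2^2)^{1/2}U$. Thus $(Y^*,U,V)$ is spherical.

Equation (11) says that $Y=\tilde Y$ on $\{|Y^*|<r\}$. If $r=\infty$, then $Y=\tilde Y$ almost surely. We next reach the same conclusion for finite positive $r$.

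### B.7. Laws with an exactly normal tail

Let $0<r<\infty$, and let $\psi$ be the $N(0,\sigma^2)$ density. On $\{|Y^*|>r\}$, the conditional law of $(U,V)$ given $Y$ is rotation invariant and has marginal density $\psi$. It is therefore $N(0,\sigma^2I_2)$. This event has positive probability, so the densities $f_1$ of $U+Y$ and $\tilde f$ of $U+\tilde Y$ are positive almost everywhere on $\mathbb R$.

Put $\varphi=q_0\circ F_1$ and $\tilde\varphi(x)=(x-a)/(1+b^2)^{1/2}$. By lemma 3, $(U+Y,V)$ has density $f_1(x)\kappa\{\varphi(x),v\}$. By sphericity of $(Y^*,U,V)$, the pair $(U+\tilde Y,V)$ has density $\tilde f(x)\kappa\{\tilde\varphi(x),v\}$. The contributions of $\{|Y^*|<r\}$ to these two densities coincide. Hence, almost everywhere,

$$f_1(x)\kappa\{\varphi(x),v\}-\tilde f(x)\kappa\{\tilde\varphi(x),v\}=\Delta(x)\psi(v),\tag{12}$$

where $\Delta(x)=E\{\psi(x-Y)-\psi(x-\tilde Y)\}$.

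For a function $g$ on $\mathbb R$, define

$$\ell(g)=\inf\{t\geqslant0: g/\psi\text{ is almost everywhere constant on }\{v:v^2>t\}\}.$$

This number is unchanged if $g$ is multiplied by a positive constant or a multiple of $\psi$ is added to it. The definition of $r$ gives $\ell\{\kappa(u,\cdot)\}=\max(r^2-u^2,0)$.

For almost every $x$ with $|\tilde\varphi(x)|<r$, equation (12) therefore implies that $\varphi(x)^2=\tilde\varphi(x)^2$. The equation then reduces to

$$\{f_1(x)-\tilde f(x)\}\,\kappa\{\tilde\varphi(x),\cdot\}=\Delta(x)\psi .$$

Here $\kappa\{\tilde\varphi(x),\cdot\}$ is not a multiple of $\psi$, so $\Delta(x)=0$.

The function $\Delta$ is the convolution of a finite signed measure with a normal density, and so is real analytic. It vanishes on an interval and hence everywhere. Taking Fourier transforms shows that $Y$ and $\tilde Y$ have the same law. Equation (11) thus holds on all of $(0,1)$, and $Y=\tilde Y$ almost surely.

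### B.8. Conclusion

Whenever $r>0$, we have shown that $Y=a+bY^*$. Means and variances give $a=0$ and $b=1$, so $(Y,V)$ is spherical.

Consider a summary $V$ of unit variance that is uncorrelated with $Y$. Call it of type E if $(Y,V)$ is spherical, and of type G if $V$ is normal and independent of $Y$. By Sections B.6 and B.7 and property (5), in every $p$-dimensional space of summaries uncorrelated with $Y$, the elements of unit variance are all of type E or all of type G.

Any two such summaries lie in a common space of this kind. It is therefore impossible for one to fail to be of type E while another fails to be of type G. If all are of type E, every summary of unit variance has the law of $Y$, and $X$ is elliptical. If all are of type G, joint characteristic functions show that $X$ is Gaussian off $Y$. This proves theorem 1.

Under statement (i) of theorem 2, the same alternative holds for both scores $Y_1$ and $Y_2$. If $X$ were not elliptical, it would be Gaussian off each of them. Being Gaussian off $Y_2$ makes $Y_1$ normal, and being Gaussian off $Y_1$ then makes $X$ Gaussian. A Gaussian process is elliptical, so this is a contradiction. Theorem 2 follows. □

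## Appendix C: Proofs of corollary 1 and theorem 3

*Proof of corollary 1.* Suppose that $X$ is Gaussian off $Y$. By Section B.1, the conditional variance is constant in the two trivial situations. Otherwise it is a function of $\beta^\top\mathbf Z$. It is then a function of the conditional mean, because $\alpha$ is strictly increasing.

For the converse statements, theorems 1 and 2 leave only the elliptical case, where the argument is classical (compare Kelker (1970)). Let $\operatorname{var}(Y)=1$, and choose $\mathbf Z$ uncorrelated with $Y$, with first component $U$ of unit variance. The conditional mean is zero, so the conditional variance is constant and $E(Y^2\mid U)=1$.

If $\phi$ is the characteristic function of $U$, then $E\exp(isY+itU)=\phi\{(s^2+t^2)^{1/2}\}$. Two differentiations in $s$ at $s=0$ give $\phi'(t)=-t\phi(t)$ for $t>0$. Hence $U$ is normal and $X$ is Gaussian. □

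*Proof of theorem 3.* The noise parts of linearly independent summaries have a non-singular normal law. The summaries therefore have an everywhere positive density, which gives condition (a).

Split $\mathbf Z=\mathbf Z_0+\mathbf Z_\varepsilon$ and $Y=Y_0+Y_\varepsilon$ into signal and noise. Put $\Sigma=\operatorname{cov}(\mathbf Z_\varepsilon)$ and $\gamma=\operatorname{cov}(\mathbf Z_\varepsilon,Y_\varepsilon)$. For linearly independent $\mathbf Z$, the regression function of $Y$ is

$$g(z)=\frac{E[\{Y_0+\gamma^\top\Sigma^{-1}(z-\mathbf Z_0)\}e^{-Q/2}]}{E(e^{-Q/2})},\qquad Q=(z-\mathbf Z_0)^\top\Sigma^{-1}(z-\mathbf Z_0).\tag{13}$$

This function is smooth. The same formula applies to the regression of any summary on $Y$, and all moments of $\|X\|$ are finite. Hence condition (b) holds. By smoothness and positivity of the density, equation (1) holds exactly when all $2\times2$ minors of $(\nabla g(z),\nabla g(\tilde z))$ vanish for all $z$ and $\tilde z$.

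Suppose that $X$ is in neither class. Theorem 1 provides a linearly independent vector $\mathbf Z^*$ for which equation (1) fails. Fix points $z,\tilde z$ and a minor that is non-zero for $\mathbf Z^*$. Let $\xi$ be a basis of any finite dimensional space of summaries that contains $Y$ and the components of $\mathbf Z^*$. Its dimension $d$ exceeds $p$, since $Y$ is not a linear function of $\mathbf Z^*$. Take $\mathbf Z=C\xi$, where $C$ ranges over the $p\times d$ matrices of rank $p$. These matrices form a connected open set of full measure.

The form $Q$ is a quadratic polynomial in the signal part $\xi_0$ of $\xi$. Its coefficients are rational in $(C,z)$, and it is non-negative at real $(C,z)$. Given $\eta>0$, we therefore have $-\operatorname{Re}Q\leqslant\eta(1+|\xi_0|^2)$ throughout a small complex neighbourhood of any such real point. By the exponential moment condition, both expectations in equation (13) are holomorphic there for small $\eta$. The denominator is positive at real points.

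The chosen minor is thus a real analytic function of $C$ that is not identically zero. Its zero set has Lebesgue measure zero. For $K<\infty$, the choice $\xi=(A_1,\dots,A_K)^\top$ proves the last assertion.

Finally, given any $p$ weights, include their summaries in the span of $\xi$. Arbitrarily small perturbations of the weights then give linearly independent summaries for which the chosen minor is non-zero. At such weights the minor is continuous on $L^2(T)^p$, by equation (13) and dominated convergence. Equation (1) therefore fails on a dense open set of weights. □
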